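# Beyond Monotonicity: A Dichotomy for Active Classification under Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In *constrained classification*, each of $n$ points carries a hidden label from a fixed finite set, and a classifier must satisfy a given collection of constraints, which may involve unlabeled auxiliary variables. Revealing a label costs one *probe*. The goal is a classifier whose error is at most $1+\epsilon$ times the optimum. For monotonicity constraints, Tao and Wang showed that $\tilde O(w/\epsilon^2)$ probes suffice, where $w$ is the dominance width.

This paper determines which kinds of constraints allow such a bound, with $w$ generalized to the Natarajan dimension. Suppose that a finite constraint language has, for all labels $a\ne b$, a polymorphism $u$ with $u(b,a,a)=u(a,b,a)\neq u(a,a,a)$. Then every instance can be solved, with high probability and unrestricted computation, using $\tilde O(w/\epsilon^2)$ probes. Every other finite language has instances with $w=O(1)$ that need $\Omega(n)$ probes for any approximation ratio.

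The upper bound comes from a theorem on arbitrary sets of classifiers: $\tilde O(w/\epsilon^2+s/\epsilon)$ probes suffice, where $s$ is the star number, and both terms are necessary in the worst case. We also show that, for every finite language, either exact optimization is NP-hard even with all labels given, or a randomized polynomial-time algorithm uses $\tilde O(w/\epsilon^2)$ probes in expectation.

**Keywords:** Active Learning; Monotone Classification; Constraint Satisfaction; Dichotomy

## 1 INTRODUCTION

A classifier for entity matching usually has to obey rules that are known in advance. Monotonicity is one such rule: if a pair of records is accepted, so is every more similar pair. Tao and Wang [25] showed that this rule also saves human effort. However the labels are corrupted, a nearly optimal monotone classifier can be found by inspecting a number of labels nearly linear in the width of the input.

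Applications impose other rules too. Verdicts may be graded, similar objects may need similar grades, and two matches may exclude each other. Which rules enjoy the same guarantee as monotonicity? We answer this question for all finite collections of rule types over a finite label set.

### 1.1 Problem Definitions

**Constraints.** Fix a finite set $D$ of at least two labels. A *constraint language* $\Gamma$ is a finite set of relations over $D$. An *instance* over $\Gamma$ consists of:

- a set of variables;
- a set of constraints, each requiring a tuple of variables (repetitions allowed) to take its values in a relation of $\Gamma$;
- a set $P$ of $n$ points, each attached to one variable.

A variable may have several points. It may also have none, in which case it is *auxiliary*. A *solution* assigns labels to the variables so that all constraints hold. Each solution induces a *classifier* $h:P\to D$. Denote by $\mathbb H$ the set of these classifiers.

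Monotone classification is the case $D=\{0,1\}$ and $\Gamma=\{\le\}$, with one constraint for each pair of points related by dominance.

**Active classification.** Each point $p$ has a label $y(p)\in D$. The labeling $y$ is arbitrary and need not respect the constraints. Let $dist(h,h')$ be the number of points on which $h$ and $h'$ differ, and set

$$err(h)=dist(h,y),\qquad k^*=\min_{h\in\mathbb H}err(h).$$

An algorithm knows the instance, but learns $y(p)$ only by *probing* $p$. It is not told $k^*$.

> **Problem 1 (active constrained classification):** Given a satisfiable instance and $\epsilon\in(0,1]$, use few probes to find a solution whose classifier has error at most $(1+\epsilon)k^*$.

The problem also makes sense for an arbitrary nonempty $\mathbb H\subseteq D^P$, where the output must belong to $\mathbb H$.

**Passive classification.** Here the labels are visible, and the cost is CPU time.

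> **Problem 2 (passive constrained classification):** Given an instance, all labels, and a positive rational weight for each point, find a solution minimizing the total weight of the mis-classified points, or report that no solution exists.

**Width and star number.** A set $S\subseteq P$ is *shattered* if each $p\in S$ can be given a pair of distinct labels such that all $2^{|S|}$ ways of choosing from these pairs are realized by $\mathbb H$. The *width* $w$ is the largest size of a shattered set. This is the Natarajan dimension [15]. For monotone classification, the shattered sets are the anti-chains, so $w$ is the dominance width.

A set $S\subseteq P$ is a *star* centered at $z\in\mathbb H$ if, for each $p\in S$, some $h_p\in\mathbb H$ differs from $z$ at $p$ and agrees with $z$ on the rest of $S$. The *star number* $s$ is the largest size of a star [10]. Every shattered set is a star, so $w\le s$.

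**Polymorphisms.** A function $f:D^m\to D$ is a *polymorphism* of $\Gamma$ if applying $f$ coordinate-wise to any $m$ tuples of a relation in $\Gamma$ gives a tuple of the same relation [12]. Polymorphisms include the projections and are closed under composition. Applying one point-wise to members of $\mathbb H$ gives a member of $\mathbb H$.

**Math conventions.** We treat $D$ and $\Gamma$ as fixed, and $\tilde O(\cdot)$ hides factors polylogarithmic in $n$. Probing costs are worst-case unless stated otherwise. In upper bounds we assume that $|\mathbb H|\ge2$ (hence $w\ge1$) and that $n$ exceeds a suitable constant. The other cases are trivial.

### 1.2 Previous Results

**Monotone classification.** Tao [23] achieved expected error $2k^*$ with $\tilde O(w)$ expected probes. Tao and Wang [25] solved Problem 1 with $\tilde O(w/\epsilon^2)$ probes, and obtained polynomial running time through a reduction to Problem 2. Tao [24] added an $\Omega(w/\epsilon^2)$ lower bound. The algorithm of [25] splits the input into $w$ chains and treats each as a one-dimensional problem. General constraints come with no such decomposition.

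**General active learning.** Suppose that there are two labels and that $k^*$ is known. As worked out in [24], disagreement-based methods [2, 10] then use $\tilde O(sw/\epsilon^2)$ probes. Hanneke's algorithm [9] uses $\tilde O(w/\epsilon^2+sw)$ probes, but may return a classifier outside $\mathbb H$.

Ailon, Begleiter, and Ezra [1] obtain relative guarantees without knowing $k^*$, at a cost that multiplies the dimension by a disagreement coefficient. Price and Zhou [18] compete with the best algorithm for each input, with an overhead of order $\log|\mathbb H|=\Omega(w)$. All these bounds can be quadratic in $w$ already for monotone classification.

**Sparsification.** Khanna, Putterman, and Sudan [13] showed that the codeword weights of a linear code can be approximated from a number of coordinates nearly linear in its dimension. Brakensiek and Guruswami [4] extended this to arbitrary binary codes. Their parameter, *non-redundancy*, is the size of the largest star centered at the zero vector.

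**Constraint satisfaction.** The complexity of Problem 2 is known for every $\Gamma$, by results of Takhanov [21] and of Kolmogorov and Živný [14]. Our access model has been studied for *testing* whether $y$ is a solution [3, 6]. The boundary there differs from ours. For example, 2-SAT admits sublinear testers and ternary linear equations do not, whereas for Problem 1 the roles are reversed.

### 1.3 Our Results

Call $\Gamma$ *mergeable* if, for all distinct $a,b\in D$, it has a ternary polymorphism $u$ (which may depend on $a$ and $b$) with

$$u(b,a,a)=u(a,b,a)\ne u(a,a,a).\tag{1}$$

Our main result is that this finite condition decides whether width controls the probing cost.

**Theorem 1.** *Let $\Gamma$ be a constraint language.*

*(a) If $\Gamma$ is mergeable, then on every instance Problem 1 can be solved with probability at least $1-1/n^2$ using $\tilde O(w/\epsilon^2)$ probes, with no restriction on CPU time.*

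*(b) Otherwise, for every $n\ge4$ there is an instance with $n$ points, $O(n^4)$ auxiliary variables and constraints, and $w\le3\binom{|D|}{2}$, on which success probability $2/3$ requires $\Omega(n)$ probes. This holds even under the promise $k^*=0$, and hence for every approximation ratio.*

The following examples illustrate the condition.

- A language closed under the meet and join of a lattice on $D$ is mergeable. Take $u=x_1\vee x_2$ if $b\not\le a$, and $u=x_1\wedge x_2$ otherwise. This covers monotonicity with graded labels, together with any bounds on the differences between grades.
- Linear equations over a fixed finite field are mergeable, by $u=x_1+x_2-x_3$. Thus, for every linear code of dimension $k$, a $(1+\epsilon)$-approximate nearest codeword can be found by reading $\tilde O(k/\epsilon^2)$ symbols.
- No Boolean language containing the exclusion rule $\neg(x\wedge x')$ is mergeable. Its polymorphisms have $u(0,0,0)=0$ and cannot have $u(1,0,0)=u(0,1,0)=1$.

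Part (a) rests on a bound that needs no constraint structure.

**Theorem 2.** *For every $\mathbb H\subseteq D^P$, Problem 1 can be solved with probability at least $1-1/n^2$ using $\tilde O(w/\epsilon^2+s/\epsilon)$ probes, with no restriction on CPU time.*

The bound avoids the product $sw$ of Section 1.2, and the output belongs to $\mathbb H$. The algorithm comes from the minimax theorem, and we make no claim about its efficiency. A different algorithm saves probes in polynomial time for every language on the tractable side of Problem 2.

**Theorem 3.** *Every constraint language $\Gamma$ satisfies at least one of the following.*

*(a) Problem 2 is NP-hard, even with unit weights.*

*(b) $\Gamma$ is mergeable, and a randomized polynomial-time algorithm solves Problem 1 with probability at least $1-1/n^2$ using $\tilde O(w/\epsilon^2)$ probes in expectation.*

For $\epsilon<1/n$, Problem 1 asks for an optimal solution. So in case (a), unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no number of probes permits a running time polynomial in the instance size and $1/\epsilon$.

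We also determine when probes must be adaptive. Call $\Gamma$ *order-free* if, for all distinct $a,b$, it has a polymorphism $v$ with

$$v(a,a,a,b)=v(a,b,b,b)\ne v(a,a,b,b).\tag{2}$$

Linear equations are order-free, by $v=x_1-x_2+x_3$. Monotonicity is not.

**Theorem 4.** *Let $\Gamma$ be mergeable, and require success probability $2/3$. If $\Gamma$ is order-free, Problem 1 can be solved with non-adaptive probes whose number depends only on $w$ and $\epsilon$. Otherwise, there are instances with $w=O(1)$ that need $\Omega(\log n)$ adaptive probes and $\Omega(n)$ non-adaptive probes.*

Finally, standard arguments show that the bounds in Theorems 1–3 are tight up to polylogarithmic factors.

**Theorem 5.** *The following hold for success probability $2/3$.*

*(a) Every $\mathbb H$ with $|\mathbb H|\ge 2$ needs $\Omega(\log|\mathbb H|)=\Omega(w)$ probes.*

*(b) For every $\Gamma$, $w\ge3$, and $\epsilon\le1/40$, some instance of width $w$ with $O(w\epsilon^{-2}\log w)$ points needs $\Omega(w/\epsilon^2)$ probes.*

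*(c) For every $s\ge3$ and $\epsilon\le1$, some $\mathbb H$ of width 1 and star number at most $s$, on at most $s/\epsilon$ points, needs $\Omega(s/\epsilon)$ probes.*

By part (a), for constant $\epsilon$ the bound of Theorem 1(a) is nearly optimal on *each* instance. For monotone classification itself, the logarithmic factors in [25] are smaller than ours.

## 2 PRELIMINARIES

**Information.** We write $Ent(X)$ for entropy and $I(X;Y)$ for mutual information, both in nats. Besides the inequalities of Fano and Pinsker, we use three standard facts (see [7] for background).

- **(I1)** If $X_1,\dots,X_r$ are independent, then $\sum_iI(X_i;V)\le Ent(V)$.
- **(I2)** If $V_1,\dots,V_t$ are independent given $X$, then $I(X;V_1,\dots,V_t)\le\sum_iI(X;V_i)$.
- **(I3)** If $X'$ has the law of $X$ and is independent of $Y$, then every set $E$ of pairs satisfies
$$\Big(\sqrt{\Pr[(X,Y)\in E]}-\sqrt{\Pr[(X',Y)\in E]}\Big)^2\le I(X;Y).$$

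The last fact is the bound of squared Hellinger distance by relative entropy.

**Counting.** A family of subsets of $P$ with VC dimension at most $s$ has at most $(n+1)^s$ members [20]. Natarajan's lemma [15] gives

$$\ln|\mathbb H|=O(w\log n).\tag{3}$$

**The passive problem.** An algorithm for Problem 2 can minimize $\sum_pf_p(h(p))$ over $\mathbb H$ for any rational costs $f_p:D\to\mathbb Q$. Replace $p$ by $|D|$ points on the same variable, one with each label $a$, having weight $1+\max f_p-f_p(a)$. This changes the objective only by an additive constant.

Likewise, a $\{0,1\}$-valued cost $f$ on a variable is expressed, up to a constant, by one unit-weight point for each label $a$ with $f(a)=0$. Hence the classification of conservative valued CSPs applies to Problem 2. We need the following part of it. An operation is *conservative* if it always returns one of its arguments.

**Lemma 6 ([14]; see also [21]).** *For every $\Gamma$, either Problem 2 is NP-hard with unit weights, or Problem 2 is solvable in polynomial time and $\Gamma$ has conservative polymorphisms $\sqcap,\sqcup$ (binary) and $mn$ (ternary) such that each pair $\{a,b\}$ of distinct labels satisfies one of the following:*

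- *$\sqcap$ and $\sqcup$ are commutative on $\{a,b\}$, and $\{a\sqcap b,\ a\sqcup b\}=\{a,b\}$;*
- *on every non-constant triple from $\{a,b\}$, $mn$ returns the label that occurs once.*

**Choosing among candidates.** The next lemma uses the comparison idea of Indyk [11] and is proved in the appendix.

**Lemma 7.** *Given $t\ge2$ classifiers, $O(t^2\epsilon^{-2}\log(t/\delta))$ non-adaptive probes suffice to select, with probability at least $1-\delta$, one whose error is at most $1+\epsilon/4$ times the smallest error among them.*

## 3 AN ENTROPY BOUND

Both of our algorithms rely on one principle: a random classifier has little entropy on the points where it rarely departs from a fixed reference. For binary vectors, a bound of this kind is central to [4], where it is derived from Gilmer's entropy method [8]. We give a direct proof that also handles larger alphabets.

Let $\Sigma$ be an alphabet of constant size, $C\subseteq\Sigma^P$, and $z\in\Sigma^P$. An *overlay* of a list $c_1,\dots,c_r\in C$ is any $v\in\Sigma^P$ such that, for all $p$ and $j$,

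$$c_i(p)=z(p)\text{ for all }i\ne j\quad\Longrightarrow\quad v(p)=c_j(p).$$

Nothing is required at points where two or more members depart from $z$. An *overlay set* for $(C,z)$ is a set containing an overlay of every finite list from $C$.

Given a random $Z\in C$, let $\theta_p$ be the smallest number in $\{1,\frac12,\frac14,\dots\}$ that is at least $\max\{\Pr[Z(p)\ne z(p)],\,n^{-10}\}$. The sets $L_\theta=\{p:\theta_p=\theta\}$ are the *layers* of $Z$. There are $O(\log n)$ of them. Write $Z[L]$ for the restriction of $Z$ to $L$.

**Lemma 8.** *If $(C,z)$ has an overlay set of size at most $e^\Lambda$, where $\Lambda\ge1$, then every random $Z\in C$ satisfies*

$$\sum_\theta\frac{Ent(Z[L_\theta])}{\theta}=O(\Lambda\log^2n).$$

*Proof.* Fix $\theta$ and set $r=\lceil1/(4\theta)\rceil$. Draw independent copies $Z_1,\dots,Z_r$ of $Z$. Let $V$ be an overlay of them, chosen from the overlay set by a fixed rule. By (I1), some index $j$ has $I(Z_j;V)\le\Lambda/r\le4\theta\Lambda$.

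Consider the channel that puts its input in position $j$, draws the other $r-1$ positions afresh, and outputs the overlay. Whatever the input, the output agrees with it at any given $p\in L_\theta$ with probability at least $1-(r-1)\theta\ge3/4$.

Send $Z$ through this channel $t=\lceil104\ln n\rceil$ times independently, obtaining $V_1,\dots,V_t$. By (I2),

$$I(Z;V_1,\dots,V_t)\le4t\theta\Lambda.$$

By Hoeffding's inequality, point-wise majority voting recovers $Z[L_\theta]$ except with probability at most $ne^{-t/8}\le n^{-12}$. Fano's inequality then bounds the entropy of $Z[L_\theta]$ given $V_1,\dots,V_t$ by $O(n^{-11})=O(\theta)$.

Therefore $Ent(Z[L_\theta])=O(\theta\Lambda\log n)$. Summing over the layers proves the lemma. □

For $z\in\mathbb H$, let $C_z\subseteq\{0,1\}^P$ consist of the indicator vectors of the sets $\{p:h(p)\ne z(p)\}$, $h\in\mathbb H$. The next observation also appears in [4].

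**Lemma 9.** *$(C_z,\mathbf 0)$ has an overlay set of size at most $(n+1)^s$.*

*Proof.* The union of a list is an overlay of it, so we take the family of all unions. Suppose that this family shatters $S$. For each $p\in S$, some union meets $S$ exactly in $p$, and hence so does one of the sets forming that union. Thus $S$ is a star centered at $z$, and the family has VC dimension at most $s$. □

## 4 ACTIVE CLASSIFICATION WITH AN ARBITRARY CLASSIFIER SET

This section proves Theorem 2. We may assume $\epsilon\ge1/n$, because otherwise the bound allows probing every point.

### 4.1 The Rationale

We first let $y$ be drawn from a known distribution, and later remove this assumption by the minimax theorem. Fix an optimal classifier $h^*=h^*(y)$ for each $y$. After some probes, we return a sample from the posterior distribution of $h^*$. Bounding the excess error of such a sample by mutual information is due to Russo and Van Roy [19], and its combination with minimax duality to Bubeck et al. [5].

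It is not enough to probe the labels that reveal much about $h^*$. Many points may each reveal very little and still account together for most of the error. Lemma 8 handles these points. A point where $h^*$ departs from a reference with probability about $\theta$ reveals little about the departures, but its layer also has proportionally little entropy. We therefore give that layer's entropy the weight $1/\theta$.

The result is a procedure that improves any reference classifier.

**Lemma 10.** *For every distribution of $y$, every $z\in\mathbb H$, and every $\gamma\in(0,1]$, some randomized procedure makes*

$$O\Big(\frac{\ln|\mathbb H|}{\gamma^2}\log\frac n\gamma+\frac{s\log^3n}{\gamma}\Big)$$

*probes and returns $\hat h\in\mathbb H$ with $\mathbf E[err(\hat h)-k^*]\le50\gamma\,(\mathbf E[err(z)]+1)$.*

### 4.2 The Procedure

Define $A\in C_z$ by $A(p)=\mathbb 1_{h^*(p)\ne z(p)}$. Compute the numbers $\theta_p$ and the layers of $A$ under the initial distribution, and keep them fixed. All the entropies and informations below refer to the *current posterior*, that is, the distribution of $y$ given the labels seen so far. Set

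$$\Phi=\sum_\theta\frac{Ent(A[L_\theta])}{\theta},\qquad gain(p)=\sum_\theta\frac{I(A[L_\theta];y(p))}{\theta}.$$

Probing $p$ decreases $\Phi$ by exactly $gain(p)\ge0$ in expectation. By Lemmas 8 and 9, the initial value of $\Phi$ is at most a number $\Psi=O(s\log^3n)$ that does not depend on the distribution.

Let $m=\lceil\Psi/\gamma\rceil$, draw $j$ uniformly from $\{1,\dots,m\}$, and repeat two steps.

1. While some point $p$ has $I(h^*;y(p))>\gamma^2$, probe such a point.
2. We have reached a *checkpoint*. If it is the $j$-th one, return a sample $\hat h$ from the posterior of $h^*$. Otherwise, probe a point of maximum gain.

Step 1 always ends, because a probed label carries no further information. We will impose a cap on its cost at the end of the analysis.

### 4.3 Proof of Lemma 10

We begin with the excess error at one point.

**Lemma 11.** *Let $X,Y$ be random labels with $I(X;Y)\le\gamma^2$, and let $X'$ be a copy of $X$ independent of $Y$. Fix $a\in D$, and set $\mu=\Pr[X\ne a]$ and $\nu=\Pr[Y\ne a]$. Then*

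$$\Pr[X'\ne Y]-\Pr[X\ne Y]\le3\gamma(\mu+\nu)+8\,I(\mathbb 1_{X\ne a};Y).$$

*Proof.* Define

$$\alpha=\Pr[X\ne a,\ Y\ne a],\qquad\beta=\Pr[X=Y\ne a],\qquad\beta'=\Pr[X'=Y\ne a].$$

Then $\beta\le\alpha$ and $\beta'\le\mu\nu$. Also,

$$\Pr[X=Y=a]-\Pr[X'=Y=a]=(1-\mu-\nu+\alpha)-(1-\mu)(1-\nu)=\alpha-\mu\nu.$$

So the quantity to be bounded equals $(\alpha-\mu\nu)+(\beta-\beta')$.

**Case 1: $\alpha\le4\mu\nu$.** By (I3), both $\sqrt\alpha-\sqrt{\mu\nu}$ and $\sqrt\beta-\sqrt{\beta'}$ are at most $\gamma$. Both $\sqrt\alpha+\sqrt{\mu\nu}$ and $\sqrt\beta+\sqrt{\beta'}$ are at most $3\sqrt{\mu\nu}$. Hence the quantity is at most $6\gamma\sqrt{\mu\nu}\le3\gamma(\mu+\nu)$.

**Case 2: $\alpha>4\mu\nu$.** Applying (I3) to $\mathbb 1_{X\ne a}$ and $Y$ gives $I(\mathbb 1_{X\ne a};Y)\ge(\sqrt\alpha-\sqrt{\mu\nu})^2\ge\alpha/4$. The quantity is at most $2\alpha$, which completes the proof. □

**The error.** Let $G=\mathbf E[err(z)]$. Since $z\in\mathbb H$, we have $\mathbf E[dist(h^*,z)]\le2G$. Consequently,

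$$\sum_p\theta_p\le2(2G+n^{-9})\le4G+1.\tag{4}$$

Imagine running the procedure through all $m$ checkpoints, and let $g_i$ be the maximum gain at the $i$-th one. The potential $\Phi$ is non-negative and never increases in expectation, so $\sum_i\mathbf E[g_i]\le\Psi$. As $j$ is independent of this run, $\mathbf E[g_j]\le\gamma$.

At the $j$-th checkpoint, apply Lemma 11 under the posterior, with $X=h^*(p)$, $X'=\hat h(p)$, $Y=y(p)$, and $a=z(p)$. Its hypothesis holds because Step 1 has just ended. Moreover, $I(A(p);y(p))\le\theta_p\,g_j$.

Sum over $p$ and take expectations. The posterior probabilities $\mu$ and $\nu$ average to their initial values, which sum to at most $2G$ and $G$, respectively. With (4), we get

$$\mathbf E[err(\hat h)-k^*]\le9\gamma G+8\gamma(4G+1)=41\gamma G+8\gamma.\tag{5}$$

**The cost.** Step 2 makes fewer than $m$ probes in total. For Step 1, consider the posterior entropy of $h^*$. It lies in $[0,\ln|\mathbb H|]$ and never increases in expectation. Each Step-1 probe lowers it by more than $\gamma^2$ in expectation. Hence, from any history, the expected number of further Step-1 probes is at most $\ln|\mathbb H|/\gamma^2$.

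Set $B=\lceil2\ln|\mathbb H|/\gamma^2\rceil$. From any history, another $B$ such probes occur with probability at most $1/2$. So their total reaches $B\lceil\log_2(n/\gamma)\rceil$ with probability at most $\gamma/n$. If that happens, we stop and return $z$. This adds at most $\gamma$ to (5) and gives the stated cost. Lemma 10 follows.

### 4.4 Proof of Theorem 2

Fix a distribution of $y$, and let $K=\mathbf E[k^*]$. Start from any $z\in\mathbb H$ and apply Lemma 10 repeatedly. Each call uses the current posterior, with the previous output as its reference. If $e_i$ is the expected excess error after $i$ calls, averaging over histories gives

$$e_{i+1}\le50\gamma(e_i+K+1).$$

Since $e_0\le n$, making $\lceil\log_2n\rceil$ calls with $\gamma=1/100$ brings the expected excess down to at most $K+2$. One more call with $\gamma=\epsilon/1000$ yields

$$\mathbf E\big[err(\hat h)-(1+\epsilon/10)k^*\big]\le3\epsilon/20.\tag{6}$$

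By (3), the total cost is at most some $Q=\tilde O(w/\epsilon^2+s/\epsilon)$, regardless of the distribution.

Now consider a finite zero-sum game. One player chooses $y$. The other chooses a decision tree of depth at most $Q$ with outputs in $\mathbb H$. The payoff is the expression inside the expectation in (6). By the minimax theorem, a single randomized algorithm of cost $Q$ satisfies (6) for *every fixed* $y$.

The excess $err(\hat h)-k^*$ is a non-negative integer. If it exceeds $\epsilon k^*$, it is at least $\max\{1,\epsilon k^*\}$. By Markov's inequality, this has probability at most $1/10+3/20=1/4$.

Finally, run this algorithm $\lceil\log_2n\rceil+1$ times with parameter $\epsilon/3$, and choose among the outputs by Lemma 7 with $\delta=1/(2n^2)$. The failure probability is at most $1/n^2$, and $(1+\epsilon/3)(1+\epsilon/4)\le1+\epsilon$. This proves Theorem 2.

## 5 THE CLASSIFICATION OF LANGUAGES

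### 5.1 Mergeable Languages Turn Stars into Shattered Sets

Theorem 1(a) follows from Theorem 2 and the next lemma.

**Lemma 12.** *Every instance over a mergeable language has $s\le|D|^2w$.*

*Proof.* We first extend (1) to many arguments. We claim that, for all $a\ne b$ and every power of two $m$, there are a polymorphism $f(x_0;x_1,\dots,x_m)$ and labels $c\ne d$ such that:

- $f=c$ when all arguments equal $a$;
- $f=d$ when exactly one of $x_1,\dots,x_m$ equals $b$ and all other arguments equal $a$.

For $m=1$, take $f=x_1$. Given $f,c,d$ for $m$, let $u$ satisfy (1) for the pair $(c,d)$. For two blocks $\mathbf x,\mathbf x'$ of $m$ arguments each, define

$$f'(x_0;\mathbf x,\mathbf x')=u\big(f(x_0;\mathbf x),\ f(x_0;\mathbf x'),\ f(x_0;x_0,\dots,x_0)\big).$$

On the all-$a$ input, $f'$ equals $u(c,c,c)$. With one $b$ in either block, it equals $u(d,c,c)=u(c,d,c)$, a different label. This proves the claim.

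Take a star of size $s$, with center $z$ and witnesses $h_p$. It has a subset $S$ of at least $s/|D|^2$ points that share the same pair $(z(p),h_p(p))=(a,b)$. Choose $f$ as above with $m\ge|S|$, and reserve one of $x_1,\dots,x_m$ for each point of $S$.

Given $T\subseteq S$, put $h_p$ in the argument reserved for $p$ for each $p\in T$, and put $z$ in all other arguments. The resulting member of $\mathbb H$ equals $d$ on $T$ and $c$ on $S\setminus T$. Hence $S$ is shattered. □

### 5.2 All Other Languages Need Ω(n) Probes

Our hard instances use the standard indicator construction (cf. [12]).

**Lemma 13.** *Fix distinct tuples $e_1,\dots,e_k\in D^m$, and let*

$$R=\{(f(e_1),\dots,f(e_k)):f\text{ is an }m\text{-ary polymorphism of }\Gamma\}.$$

*For every $n\ge k$, there is an instance with points $p_1,\dots,p_n$ and $O(n^k)$ variables and constraints in which $h\in\mathbb H$ if and only if $(h(p_{i_1}),\dots,h(p_{i_k}))\in R$ for all $i_1<\dots<i_k$.*

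*Proof.* Build a gadget with one variable for each element of $D^m$. For every relation of $\Gamma$ and every list of $m$ tuples from it, write the tuples as the rows of a matrix, and impose that relation on the variables named by the columns. The solutions of the gadget are exactly the $m$-ary polymorphisms.

Create one variable for each point. For every increasing $k$-tuple of points, add a fresh copy of the gadget and identify its variables $e_1,\dots,e_k$ with the variables of those points. □

**Proof of Theorem 1(b).** Suppose that no polymorphism satisfies (1) for the pair $(a,b)$. Apply Lemma 13 with $k=4$ and $m=5$, where $e_i$ has $b$ in position $i$ and $a$ elsewhere. The five projections show that $R$ contains $(a,a,a,a)$ and the four tuples with one $b$ and three $a$'s.

We claim that $R$ contains no tuple $(d,d,c,c)$ with $c\ne d$. Suppose that $f$ produces one. At least one of $c,d$ differs from $f(a,a,a,a,a)$. If $d$ does, then $f(x_1,x_2,x_3,x_3,x_3)$ satisfies (1). If $c$ does, then $f(x_3,x_3,x_1,x_2,x_3)$ satisfies (1). Either way we have a contradiction.

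It follows that no four points of a shattered set use the same pair of labels. Hence $w\le3\binom{|D|}{2}$.

On the other hand, $\mathbb H$ contains the $n$ labelings that equal $b$ at one point and $a$ elsewhere. Let $y$ be one of them, chosen uniformly. Then $k^*=0$, so the output must be $y$ itself.

Fix the coins of an algorithm with cost $Q$. When all answers are $a$, it probes at most $Q$ fixed points and returns a fixed classifier. It therefore succeeds on at most $Q+1$ of the $n$ labelings. Success probability $2/3$ forces $Q\ge2n/3-1$. □

### 5.3 Proof of Theorem 4

**When $\Gamma$ is not order-free.** Suppose that (2) fails for $(a,b)$. Apply Lemma 13 to the tuples $(a,a,a,b)$, $(a,a,b,b)$, and $(a,b,b,b)$. Then $R$ contains no tuple $(c,d,c)$ with $c\ne d$, so $w\le2\binom{|D|}{2}$.

The projections show that $\mathbb H$ contains all $n+1$ labelings $a^ib^{n-i}$. Theorem 5(a) gives the adaptive bound. Any $Q$ fixed points see at most $Q+1$ different patterns among these labelings, which gives the non-adaptive bound.

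**When $\Gamma$ is order-free.** We show that $|\mathbb H|$ is bounded by a function of $w$. Applying Lemma 7 to all of $\mathbb H$ then completes the proof.

Starting from $\mathbb H$, repeat the following step $\lfloor\log_{|D|}|\mathbb H|\rfloor$ times. Choose a point $p_i$ on which the remaining classifiers are not unanimous. Let $a_i$ be their most frequent label there, and let $h_i$ be a remaining classifier with $h_i(p_i)\ne a_i$. Keep only the classifiers with label $a_i$ at $p_i$.

By Ramsey's theorem, there is a subsequence, whose length $2\ell+1$ tends to infinity with $|\mathbb H|$, on which (after renumbering)

$$h_j(p_i)=\begin{cases}a&i<j\\ b'&i=j\\ b&i>j\end{cases}$$

for fixed labels $a,b,b'$ with $b'\ne a$.

Suppose that $b\ne a$. On the points $p_2,p_4,\dots,p_{2\ell}$, the classifier $g_i=h_{2i+1}$ equals $a^ib^{\ell-i}$, for $0\le i\le\ell$. Let $v$ satisfy (2). For $1\le i\le\ell$, the classifier $v(g_\ell,g_i,g_{i-1},g_0)$ then takes one fixed label on the $i$-th of these points and a different fixed label on the others. If $b=a$, the classifiers $h_1,\dots,h_\ell$ already have this form on $p_1,\dots,p_\ell$.

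In both cases, the first $\ell-1$ points form a star centered at the last classifier. Lemma 12 gives $\ell-1\le|D|^2w$, which bounds $|\mathbb H|$.

## 6 ACTIVE CLASSIFICATION IN POLYNOMIAL TIME

Theorem 3 will follow from a general reduction to passive optimization.

**Lemma 14.** *Suppose that an oracle minimizes $\sum_pf_p(h(p))$ over $\mathbb H$ for any given costs. Suppose also that, for every $z\in\mathbb H$, the pair $(\mathbb H,z)$ has an overlay set of size at most $e^\Lambda$, where $\Lambda\ge1$. Then Problem 1 can be solved with probability at least $1-1/n^2$ using polynomial time, polynomially many oracle calls, and $\tilde O(\Lambda/\epsilon^2)$ probes in expectation. The algorithm needs neither $\Lambda$ nor the overlay sets.*

With two labels, $\mathbb H$ can be identified with $C_z$. So, by Lemma 9, *every* set of binary classifiers with such an oracle admits a polynomial-time algorithm with $\tilde O(s/\epsilon^2)$ expected probes.

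As in [25], we build a weighted sample that estimates every error up to a common unknown offset. We obtain it by repeated halving, as in [22, 4], and we improve the reference classifier iteratively, as in [1].

### 6.1 The Algorithm

Let $\tau=\lceil\log_2n\rceil$ and $\eta=\epsilon/(120\tau)$. If $\eta<1/n$, we probe every point and call the oracle once. Assume from now on that $\eta\ge1/n$.

Fix $z\in\mathbb H$. For non-negative weights $\omega$ on $P$, define

$$\ell_p(h)=\mathbb 1_{h(p)\ne y(p)}-\mathbb 1_{z(p)\ne y(p)},\qquad F_\omega(h)=\sum_p\omega_p\ell_p(h),\qquad N_\omega(h)=\sum_p\omega_p\mathbb 1_{h(p)\ne z(p)}.$$

Note that $N_\omega$ is the function $F_\omega$ for the labeling $y=z$. Let $|\omega|$ be the number of non-zero weights. Section 6.2 proves:

**Lemma 15.** *Under the assumptions of Lemma 14, given $z$ and integer weights $0\le\omega_p\le n$, we can compute, in polynomial time and without probing, random weights $\omega'_p\in\{0,\omega_p,2\omega_p\}$ such that:*

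*(i) $\mathbf E|\omega'|\le|\omega|/2+O(\Lambda\log^2n/\eta^2)$;*

*(ii) for every fixed $y$, with probability at least $1-4n^{-4}$, all $h\in\mathbb H$ satisfy $|F_{\omega'}(h)-F_\omega(h)|\le2\eta(N_\omega(h)+1)$.*

**One round.** Start from unit weights and apply Lemma 15 $\tau$ times. The weights entering each step are at most $2^{\tau-1}\le n$. By (i), the final weights have $\mathbf E|\omega|=\tilde O(\Lambda/\epsilon^2)$.

Suppose that (ii) holds at each step, both for the true labeling and for the labeling $z$. Fix $h\ne z$ and put $\delta=dist(h,z)\ge1$. As long as $N_\omega(h)\le2\delta$, a step changes each of $F_\omega(h)$ and $N_\omega(h)$ by at most $6\eta\delta$. Since $6\eta\tau=\epsilon/20<1$, the condition $N_\omega(h)\le2\delta$ is never violated. So the final weights satisfy

$$\big|F_\omega(h)-(err(h)-err(z))\big|\le\frac{\epsilon}{20}\,dist(h,z)\tag{7}$$

for all $h\in\mathbb H$, the case $h=z$ being trivial. The unknown offset is $err(z)$.

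Probe the points of non-zero weight, and use the oracle to find a minimizer $\hat h$ of $F_\omega$. Let $e=err(z)-k^*$ and $e'=err(\hat h)-k^*$. Applying (7) to $\hat h$ and to an optimal $h^*$ gives

$$e'\le\frac{\epsilon}{20}\big(dist(\hat h,z)+dist(h^*,z)\big)\le\frac{\epsilon}{20}(e'+2e+4k^*).$$

It follows that $e'\le e/2+\epsilon k^*/4$.

**Proof of Lemma 14.** Obtain any $z\in\mathbb H$ from the oracle, and perform $\tau+2$ rounds, each starting from the previous output. The final excess is at most $1/4+\epsilon k^*/2$. Being an integer, it is then at most $\epsilon k^*$. The total failure probability is at most $8\tau(\tau+2)n^{-4}\le n^{-2}$. □

### 6.2 Proof of Lemma 15

We will protect a small set of points and keep a random half of the rest. To choose the protected set, we simulate the sampling error with random signs.

**A convex program.** Let $\xi_{p,b}$, for $p\in P$ and $b\in D$, be independent uniform signs. Write $\xi_p=(\xi_{p,b})_{b\in D}$ and $g_p(b)=\xi_{p,z(p)}-\xi_{p,b}$. For $t\in[0,1]^P$, define

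$$W(t)=\mathbf E_\xi\max_{h\in\mathbb H}\sum_p\omega_p\Big((1-t_p)\,g_p(h(p))-\eta\,\mathbb 1_{h(p)\ne z(p)}\Big).$$

The function $W$ is convex. It is non-negative because $h=z$ is allowed. We claim that, for some $Q\le n$ with $Q=O(\Lambda\log^2n/\eta^2)$,

$$\min\Big\{W(t):\sum_pt_p\le Q\Big\}\le2n^{-8}.\tag{8}$$

A *selection rule* maps each sign array $\xi$ to a distribution on $\mathbb H$. Let $Z$ be the selected classifier, and set $\mu_p=\Pr[Z(p)\ne z(p)]$ and $c_p=\mathbf E[g_p(Z(p))]$. Then $W(t)$ is the maximum, over all rules, of

$$\sum_p\omega_p\big((1-t_p)c_p-\eta\mu_p\big).\tag{9}$$

This expression is affine in $t$ and affine in the rule. By the minimax theorem, it suffices to find a suitable $t$ for each fixed rule.

Let $\kappa_b$ be the relative entropy of the law of $\xi_p$ given $Z(p)=b$ with respect to its unconditional law. The variable $g_p(b)$ has mean zero and lies in $[-2,2]$. Pinsker's inequality therefore gives $\mathbf E[g_p(b)\mid Z(p)=b]\le\sqrt{8\kappa_b}$. Since $g_p(z(p))=0$, the Cauchy–Schwarz inequality yields

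$$c_p\le\sqrt{8\mu_p\,I(\xi_p;Z(p))}.$$

Let $B$ be the set of points with $\mu_p>n^{-10}$ and $c_p>\eta\mu_p$, and consider the layers of $Z$. Every $p\in B\cap L_\theta$ has

$$I(\xi_p;Z[L_\theta])\ge I(\xi_p;Z(p))>\eta^2\mu_p/8\ge\eta^2\theta/16.$$

By (I1), $|B\cap L_\theta|\le16\,Ent(Z[L_\theta])/(\eta^2\theta)$. Lemma 8 now bounds $|B|$ by a number $Q$ of the claimed order, independent of the rule.

Let $t$ be the indicator vector of $B$. Only points with $\mu_p\le n^{-10}$ can contribute positively to (9). Each contributes at most $2\omega_p\mu_p\le2n^{-9}$. This proves (8).

**Solving the program.** We do not know $Q$, so we minimize

$$U(t)=W(t)+n^{-6}\sum_pt_p$$

over the whole cube $[0,1]^P$. One draw of $\xi$ and one oracle call give an unbiased estimate of a subgradient, with norm $O(n^{3/2})$. The cube has diameter $\sqrt n$. After $r$ steps of projected stochastic subgradient descent, the average iterate therefore has expected suboptimality $O(n^2/\sqrt r)$ [16].

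So polynomially many steps give a random $t$ with $\mathbf E[U(t)]\le n^{-6}Q+3n^{-8}$. Both terms of $U$ are non-negative, and hence

$$\mathbf E\Big[\sum_pt_p\Big]\le Q+1,\qquad\mathbf E[W(t)]\le2n^{-5}.\tag{10}$$

**Halving.** Let $T=\{p:t_p\ge1/2\}$, and draw fresh uniform signs $\zeta_p$. Set $\omega'_p=\omega_p$ for $p\in T$, and $\omega'_p=(1+\zeta_p)\omega_p$ otherwise. By (10), $\mathbf E|T|\le2(Q+1)$, which proves (i).

For (ii), fix $y$ and $t$. Observe that

$$\mathbf E\big[g_p(h(p))\mid\xi_{p,y(p)}\big]=\xi_{p,y(p)}\,\ell_p(h).$$

Averaging out all the other signs and applying Jensen's inequality, we obtain

$$W(t)\ge\mathbf E_\zeta\max_{h\in\mathbb H}\Big(\sum_p\omega_p\sigma_p\zeta_p\ell_p(h)-\eta N_\omega(h)\Big),\qquad\text{where }\sigma_p=1-t_p.$$

The right side is convex and even in each $\sigma_p$. So it does not increase when we lower $\sigma_p$ to $0$ on $T$ and to $1/2$ outside $T$. Thus

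$$\mathbf E_\zeta\max_{h\in\mathbb H}\Big(\tfrac12\big(F_{\omega'}(h)-F_\omega(h)\big)-\eta N_\omega(h)\Big)\le W(t).$$

This maximum is non-negative. By (10) and Markov's inequality, it exceeds $\eta$ with probability at most $2n^{-5}/\eta\le2n^{-4}$. Replacing $\zeta$ by $-\zeta$ bounds the deviation in the other direction. This proves (ii).

### 6.3 Proof of Theorem 3

The first alternative of Lemma 6 is case (a) of the theorem, so assume the second.

For any $a\ne b$, one of $x_1\sqcap x_2$, $x_1\sqcup x_2$, and $mn(x_1,x_2,x_3)$ satisfies (1). Hence $\Gamma$ is mergeable. The polynomial-time algorithm for Problem 2 supplies the oracle of Lemma 14. It remains to exhibit small overlay sets.

Given $z,h_1,\dots,h_r\in\mathbb H$, start from $\alpha_0=\beta_0=\gamma_0=z$ and define

$$\alpha_i=\alpha_{i-1}\sqcap h_i,\qquad\beta_i=\beta_{i-1}\sqcup h_i,\qquad\gamma_i=mn(\gamma_{i-1},z,h_i).$$

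All of these belong to $\mathbb H$. Let $v(p)$ be the first of $\alpha_r(p),\beta_r(p),\gamma_r(p)$ that differs from $z(p)$, or $z(p)$ if none does.

We check that $v$ is an overlay. Suppose that $h_i(p)=z(p)=a$ for all $i\ne j$, and let $b=h_j(p)$. The operations are conservative, so the three sequences stay in $\{a,b\}$ at $p$. This settles the case $b=a$.

If $b\ne a$, then by Lemma 6 one of two things happens. Either a binary operation maps both $(a,b)$ and $(b,a)$ to $b$, or $mn(a,a,b)=mn(b,a,a)=b$. The corresponding sequence changes to $b$ at step $j$ and stays there. Hence $v(p)=b$.

For fixed $z$, the vector $v$ is determined by three members of $\mathbb H$. So there is an overlay set of size at most $|\mathbb H|^3$. By (3), Lemma 14 applies with $\Lambda=O(w\log n)$, and Theorem 3 follows.

## 7 THE PROBING BOUNDS ARE NEARLY TIGHT

This section proves Theorem 5. Let $Q$ be the cost of an algorithm with success probability at least $2/3$.

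**Part (a).** Draw $y$ uniformly from $\mathbb H$, so that the output must equal $y$. With its coins fixed, the algorithm has at most $|D|^Q$ possible outputs. Hence $|D|^Q\ge2|\mathbb H|/3$. Finally, $|\mathbb H|\ge2^w$.

**Part (b).** We use the usual biased-coin argument; see [24] for a bound of the same order in the monotone case. Set $\gamma=10\epsilon$. Take $w$ variables with no constraints, and attach $m=\lceil2\ln(100w)/\gamma^2\rceil$ points to each. Call two of the labels 0 and 1. Give variable $i$ a uniform hidden bit $\beta_i$. Label each of its points independently, with $\beta_i$ with probability $1/2+\gamma$ and with $1-\beta_i$ otherwise.

By Hoeffding's inequality, with probability at least $0.99$, the label $\beta_i$ leads by at least $\gamma m$ on every variable $i$. In that event, each variable not assigned its hidden bit adds at least $\gamma m$ to the error. Since $k^*\le wm/2$, a successful output misses at most $w/20$ hidden bits.

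The output thus misses at most $w/20$ bits with probability at least $0.65$. An output independent of $\beta$ would do so with probability at most $e^{-0.4w}$. By data processing, the output carries at least $0.26w-\ln2=\Omega(w)$ nats about $\beta$. Each probe reveals at most $4\gamma^2$ nats, so $Q=\Omega(w/\epsilon^2)$.

**Part (c).** Divide $P$ into $s$ blocks of $m=\lfloor1/\epsilon\rfloor$ points, and let $\mathbb H$ consist of the indicators of single blocks. The width is 1. A star has at most one point in each block, so the star number is at most $s$.

Let $y$ equal 1 at one uniformly chosen point and 0 elsewhere. The block containing that point has error $m-1$. Every other block has error $m+1>(1+\epsilon)(m-1)$. With its coins fixed, the algorithm succeeds for at most $Q+m$ of the $sm$ choices of the point. Hence $Q\ge(2s/3-1)m=\Omega(s/\epsilon)$.

## 8 CONCLUSIONS

This paper has identified the finite constraint languages, with auxiliary variables allowed, for which a relative approximation can be found with a number of probes nearly linear in the width. They are exactly the mergeable languages. Every other language needs a linear number of probes on some instances of constant width. Among mergeable languages, a second finite condition separates those that need adaptivity at constant width from those that do not. For every language on the tractable side of the passive problem, the near-linear bound is attained in expectation by a polynomial-time algorithm.

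We have not optimized the logarithmic factors, and the polynomial in Theorem 3 has a large degree. It also remains open to classify languages when auxiliary variables are forbidden. Our upper bounds still hold in that setting, but the constructions of Section 5.2 do not carry over. For two labels, Post's classification [17] would be a natural starting point.

## REFERENCES

[1] N. Ailon, R. Begleiter, and E. Ezra. 2014. Active learning using smooth relative regret approximations with applications. *JMLR* 15.

[2] M.-F. Balcan, A. Beygelzimer, and J. Langford. 2009. Agnostic active learning. *JCSS* 75, 1.

[3] A. Bhattacharyya and Y. Yoshida. 2013. An algebraic characterization of testable Boolean CSPs. In *ICALP*.

[4] J. Brakensiek and V. Guruswami. 2025. Redundancy is all you need. In *STOC*.

[5] S. Bubeck, O. Dekel, T. Koren, and Y. Peres. 2015. Bandit convex optimization: $\sqrt T$ regret in one dimension. In *COLT*.

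[6] H. Chen, M. Valeriote, and Y. Yoshida. 2019. Constant-query testability of assignments to constraint satisfaction problems. *SIAM Journal on Computing* 48, 3.

[7] T. M. Cover and J. A. Thomas. 2006. *Elements of Information Theory*, second edition. Wiley.

[8] J. Gilmer. 2022. A constant lower bound for the union-closed sets conjecture. arXiv:2211.09055.

[9] S. Hanneke. 2025. Agnostic active learning is always better than passive learning. In *NeurIPS*.

[10] S. Hanneke and L. Yang. 2015. Minimax analysis of active learning. *JMLR* 16.

[11] P. Indyk. 1999. Sublinear time algorithms for metric space problems. In *STOC*.

[12] P. Jeavons, D. Cohen, and M. Gyssens. 1997. Closure properties of constraints. *JACM* 44, 4.

[13] S. Khanna, A. Putterman, and M. Sudan. 2024. Code sparsification and its applications. In *SODA*.

[14] V. Kolmogorov and S. Živný. 2013. The complexity of conservative valued CSPs. *JACM* 60, 2.

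[15] B. K. Natarajan. 1989. On learning sets and functions. *Machine Learning* 4.

[16] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. 2009. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization* 19, 4.

[17] E. L. Post. 1941. *The Two-Valued Iterative Systems of Mathematical Logic*. Princeton University Press.

[18] E. Price and Y. Zhou. 2023. A competitive algorithm for agnostic active learning. In *NeurIPS*.

[19] D. Russo and B. Van Roy. 2016. An information-theoretic analysis of Thompson sampling. *JMLR* 17.

[20] N. Sauer. 1972. On the density of families of sets. *Journal of Combinatorial Theory, Series A* 13, 1.

[21] R. Takhanov. 2010. A dichotomy theorem for the general minimum cost homomorphism problem. In *STACS*.

[22] M. Talagrand. 1990. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proceedings of the AMS* 108, 2.

[23] Y. Tao. 2018. Entity matching with active monotone classification. In *PODS*.

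[24] Y. Tao. 2025. Monotone classification with relative approximations. arXiv:2506.10775.

[25] Y. Tao and Y. Wang. 2021. New algorithms for monotone classification. In *PODS*.

## A PROOF OF LEMMA 7

For each pair of distinct candidates $h,h'$, probe $O(\epsilon^{-2}\log(t/\delta))$ uniform samples from the points where they differ. Each such point contributes $-1$, $0$, or $1$ to $err(h)-err(h')$, and all other points contribute $0$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ we obtain every such difference within additive error $(\epsilon/20)\,dist(h,h')$.

Return a candidate $h$ whose estimated difference against every other $h'$ is at most $(\epsilon/20)\,dist(h,h')$. A candidate $h^\circ$ of smallest error qualifies, so one exists. The returned $h$ satisfies

$$err(h)-err(h^\circ)\le\frac{\epsilon}{10}\,dist(h,h^\circ)\le\frac{\epsilon}{10}\big(err(h)+err(h^\circ)\big).$$

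For $\epsilon\le1$, this implies $err(h)\le(1+\epsilon/4)\,err(h^\circ)$. □
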